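# Randomness Amplification with a Single Quantum Device under Post-Quantum Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomness amplification turns one weak source into nearly uniform bits without a seed. The task is impossible classically. Device-independent solutions have so far needed several non-communicating devices, or a single device analyzed in a restricted or idealized model.

We show that one untrusted polynomial-time quantum device suffices, assuming that Learning With Errors is hard for quantum circuits with quantum advice. A deterministic classical verifier can amplify any Santha–Vazirani source, and more generally any sufficiently long block source of inverse-polynomial entropy rate. The source must be unpredictable to the device, which may hold quantum information about it. The output is statistically secure against an unbounded adversary who is entangled with the device and knows the whole source, but does not see the device's answers.

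We also study $N$-bit sources with no block structure. Under the same assumption, min-entropy $N-N^{1-c}$ yields a secure bit for every constant $c\in(0,1)$. For min-entropy $(1-\epsilon)N$, we rule out polynomial-size black-box reductions from any game-based assumption, when the reduction's advice about the attack is classical.

## 1. Introduction

A device-independent (DI) protocol derives its security from classical interaction with quantum hardware that the adversary may have built. Some restriction on the hardware is always needed. In the non-local setting, the hardware has components that cannot communicate. In the computational setting of Brakerski, Christiano, Mahadev, Vazirani and Vidick [BCM+21], there is a single device, which cannot solve Learning With Errors (LWE) while the protocol runs.

This work concerns randomness amplification in the computational setting. The verifier is deterministic and holds a weakly random string $X$. The device holds a register $P$ and the adversary holds a register $E$. Their joint state $\rho_{XPE}$ is chosen by the adversary, subject to $X$ being somewhat unpredictable given $P$. The verifier interacts with the device, which is isolated from the adversary, and then aborts or outputs a string $O$. We want $O$ to be close to uniform given $X$ and $E$. Since the adversary may know $X$, this includes the task called privatization.

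### 1.1 Motivation and earlier work

In a Santha–Vazirani (SV) source, each bit has bounded bias given the earlier bits. No classical procedure extracts an almost unbiased bit from all such sources [SV86], and the same holds for block sources [CG88]. Colbeck and Renner showed that Bell tests overcome this obstacle [CR12]. Later protocols handle SV sources with few devices [BRG+16, KAF20], block sources [Ram23], and general min-entropy sources with many devices [CSW14]. All of them rely on components that cannot communicate.

The computational setting has protocols for randomness generation and expansion [BCM+21, MVV22, MA26] and for key distribution [MDCAF21]. Merkulov and Avidan identified the minimal assumption for certification with an inefficient verifier [MAv26]. In all these works the verifier has perfect coins.

Merkulov and Arnon-Friedman [MAF23] brought entropy accumulation to this setting. They proposed their framework as a basis for amplification and expected the two-device techniques to carry over. There is, however, an obstacle with no counterpart in a Bell test: the verifier must sample cryptographic keys. The hardness assumption concerns correctly distributed keys. An SV source can be concentrated on an exponentially small fraction of all strings, and the assumption says nothing about the keys made from those strings.

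The closest results we know use other models. Liu et al. [LND+25] demonstrated amplification with one remote device using random circuit sampling. Their analysis covers restricted or oracle adversaries, makes an additional computational assumption about the source, and has exponential verification cost. In the random oracle model, min-entropy can be certified without trusted coins [YZ22, CKM+26, JMR26]. To our knowledge, no single-device amplification protocol was known from a standard assumption, even for SV sources of small constant bias.

### 1.2 Main ideas and results

Let $X$ consist of $T$ blocks of $n$ bits. For a string $w$ of whole blocks, let $\rho^w$ be the sub-normalized state of $P$ on the event that $X$ begins with $w$. We use two source models.

- In a **worst-case $(n,k)$ block source**, $\rho^{wx}\le 2^{-k}\rho^w$ for every $w$ and every next block $x$.
- In an **average-case $(n,k)$ block source**, $H_{\min}(X_i|X_{<i}P)\ge k$ for every $i$.

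The first condition says that $X$ remains a Chor–Goldreich source after conditioning on any measurement outcome on $P$. An SV source of bias $\mu<1/2$ is the case $n=1$, $k=-\log(1/2+\mu)$. Neither model restricts $E$ or requires the source to be efficiently samplable.

Our assumption is the existence of a *twin test* (Definition 6). Informally, two entangled efficient devices that face the same verifier coins cannot both pass such a test often and almost always give identical answers. Twin tests exist if LWE is hard for polynomial-size quantum circuits with quantum advice, which is the assumption used in [BCM+21, MAF23].

**Theorem 1 (Amplification).** *Assume that a twin test exists. Let $n,m,L$ be polynomially bounded in the security parameter $\lambda$, and let $1/\mathrm{poly}(\lambda)\le k\le n$. There is a deterministic polynomial-time verifier that reads $T=\mathrm{poly}(\lambda)$ blocks, interacts with one device, and aborts or outputs $m$ bits. Its completeness error, and its soundness error against efficient devices, are at most*

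1. *$2^{-L}$ on worst-case $(n,k)$ block sources;*
2. *$2^{-L}+6T\,2^{-k/4}$ on average-case $(n,k)$ block sources with $k\ge4$.*

*Conversely, a protocol satisfying item 1 with $m=1$ and $L=\lambda$ is a twin test.*

The second bound is negligible when $L=\lambda$ and $k=\omega(\log\lambda)$. For block sources, then, the entropy rate may tend to zero. Without block structure the picture is very different.

**Theorem 2 (Unstructured sources).** *Assume that a twin test exists, and let $c\in(0,1)$ be a constant. Let $X$ have $N$ bits, and let devices have size $\mathrm{poly}(N)$.*

1. *There is a protocol with one output bit and errors at most $2^{-N^{1-c}}$ for all sources with $H_{\min}(X|P)\ge N-N^{1-c}$.*
2. *Suppose also that there are pseudorandom generators with $N$-bit seeds and any polynomial stretch, against which polynomial-size quantum circuits with quantum advice have advantage at most $2^{-cN}$. Then there is a protocol with one output bit and errors at most $2^{-cN/4}$ for all sources with $H_{\min}(X|P)\ge(1-c/4)N$.*

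A *$\Delta$-attack* is a deterministic classical device together with a set of at least $2^{N-\Delta}$ source strings on which the verifier accepts and gives the same output bit. A black-box reduction may query that device in superposition and may receive classical advice about the attack (Section 4.2).

**Theorem 3 (Barrier).** *Consider any one-bit protocol that reads $N$ bits, exchanges at most $B$ bits, and accepts some device with probability at least $1/2$ on uniform input. Let $6\le\Delta\le N$. Suppose that a black-box reduction of size $q$ wins some game with probability at least $w$ given any $\Delta$-attack. Then for every $\zeta\in(0,1)$, a circuit of size $(qBN/\zeta)^{O(N/\Delta)}$ wins that game with probability at least $w-\zeta$ without access to any attack.*

Take $q$, $B$ and $1/\zeta$ polynomial in $N$. For $\Delta=\epsilon N$ with constant $\epsilon$, the circuit has polynomial size, so the assumption was false. For $\Delta=N^{1-o(1)}$ it has size $2^{N^{o(1)}}$. The exponent in Theorem 2(1) is therefore optimal for such reductions, provided the underlying problem is subexponentially hard.

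The proof of Theorem 1 rests on three ideas.

1. **An efficient twin replaces the unbounded adversary.** The pretty good measurement for the device's answers is the complex conjugate of the device's own circuit, run on the canonical purification. A twin test therefore yields a statistically secure bit. This step is related to the analysis of the pretty good measurement in [BK02] and to the mirror adversary of [JMS20].

2. **The coins only need high von Neumann entropy rate.** Rate $1-1/\mathrm{poly}(\lambda)$ given the device makes most keys good. We reach this rate deterministically. We read many long pieces of the source and then one short piece, from which we derive extractor seeds for the long ones. The seeds are correlated, but revealing all of them costs little entropy.

3. **Accumulation reduces the error.** The first two steps give inverse-polynomial accuracy. We represent the source as a sequence of weak measurements on a register held by the adversary. The generalized entropy accumulation theorem [MFSR22] then gives exponentially small error. The adversary's register is updated in every round, so this is a single-device use of the generalized theorem, as asked for in [MAF23].

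Deterministic condensers for classical SV and block sources appear in [GP19, DMOZ23, GLZ24], and the last two motivate them partly by cryptographic uses. They offer another route to the second step when the side information is classical. Our condenser has a weaker output guarantee than those of [DMOZ23, GLZ24], but a short proof against quantum side information. Trying all seeds of an extractor, and requiring unpredictability only against the device, are ideas from [CSW14].

## 2. Preliminaries

Logarithms are to base 2, $h$ is the binary entropy, and $\pi_A$ is the maximally mixed state on $A$. Two states are $\epsilon$-close if $\frac12\|\rho-\sigma\|_1\le\epsilon$. Parameters are efficiently computable functions of $\lambda$, and asymptotic statements hold for all sufficiently large $\lambda$.

For an operator $B$ on $P$, let $|B\rangle=\sum_{ij}B_{ij}|i\rangle_P|j\rangle_S$, where $S$ is a copy of $P$. Then $(A\otimes C^{\mathsf T})|B\rangle=|ABC\rangle$. The vector $|\sqrt\rho\rangle$ purifies $\rho$, and every extension of $\rho$ is obtained from it by a channel on $S$.

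### 2.1 Devices and protocols

Messages are classical and have fixed lengths. The *transcript* is the concatenation of the device's messages.

An *efficient device* has polynomially many qubits and applies a polynomial-size circuit to answer each message. Its gate set is closed under complex conjugation. Its initial state is arbitrary and need not be efficiently preparable. Devices are non-uniform, so a bound that holds for every efficient device holds simultaneously for all circuits and initial states within any fixed polynomial size. Otherwise we could choose a counterexample for each $\lambda$.

The *completeness error* of a protocol is the largest probability, over the allowed sources, that it aborts with the honest device. The honest device runs in quantum polynomial time from a fixed state. The *soundness error* is
$$\tfrac12\left\|\rho^{\rm acc}_{OXE}-\pi_O\otimes\rho^{\rm acc}_{XE}\right\|_1,$$
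where $\rho^{\rm acc}$ is the sub-normalized final state on the event that the verifier does not abort.

### 2.2 Tools in quantum information theory

We use standard properties of entropies and of the purified distance [Tom16]. By [Win16], if $A$ has $a$ bits and two states are $\epsilon$-close, their values of $H(A|B)$ differ by at most $2\epsilon a+2$.

**Lemma 4 (Trevisan's extractor [DPVR12, Corollary 5.6]).** *For all large $a$ there is a polynomial-time function $\mathrm{Ext}_a:\{0,1\}^a\times\{0,1\}^{d(a)}\to\{0,1\}^{\lfloor a^{1/4}\rfloor}$, with $d(a)=O(\log a)$, that has the following property. If $H_{\min}(V|B)\ge\sqrt a$ and $W$ is an independent uniform seed, then $\mathrm{Ext}_a(V,W)$ is $1/a$-close to uniform and independent of $WB$.*

**Lemma 5 (Generalized entropy accumulation [MFSR22]).** *Let $\mathcal M_i:P_{i-1}E_{i-1}\to A_iP_iE_i$, for $i\in[t]$, be channels whose outputs $A_i$ are classical $J$-bit strings. Suppose that:*

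1. *$\mathrm{Tr}_{A_iP_i}\circ\mathcal M_i=\mathcal R_i\circ\mathrm{Tr}_{P_{i-1}}$ for some channel $\mathcal R_i$;*
2. *$H(A_i|E_i\tilde E)_{\mathcal M_i(\omega)}\ge h_0$ for every state $\omega$ on $P_{i-1}E_{i-1}$ and a reference system $\tilde E$.*

*Then, for every initial state and every $\epsilon\in(0,1)$,*
$$H^\epsilon_{\min}(A_1\dots A_t|E_t)\ge th_0-c_0J\sqrt{t\log(2/\epsilon)},$$
*where $c_0$ is a universal constant.*

### 2.3 Post-quantum cryptography

A *test* is a polynomial-time classical verifier that uses uniform coins and accepts or rejects, together with an honest device. In the *twin experiment*, two efficient devices start in an arbitrary joint state and do not communicate. Each interacts with its own copy of the verifier, and both copies use the same coins.

**Definition 6 (Twin test).** A test is a *twin test* if there are $s\in[0,1]$ and $g\ge1/\mathrm{poly}(\lambda)$ such that:

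1. the honest device is accepted with probability at least $s+g$;
2. in every twin experiment, the first device is accepted with probability at most $s$, or the two transcripts differ with probability at least $g$.

The second device occurs only in the analysis. Our protocols use one device.

The next lemma uses the familiar fact that a predictable measurement barely disturbs the state, so that several challenges can be answered in turn. Compare [BCM+21, BGKM+23, MAv26].

**Lemma 7.** *Consider a test that ends with a fresh uniform challenge $c\in[C]$ and one answer, where $C\le\mathrm{poly}(\lambda)$. Suppose that every efficient device that writes down answers to all $C$ challenges before seeing $c$ is accepted with probability at most $s_0$. Suppose that the honest device is accepted with probability at least $s_0+g_0$, where $g_0\ge1/\mathrm{poly}(\lambda)$. Then the test is a twin test.*

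*Proof.* Take a twin experiment in which the first device is accepted with probability $\omega$ and the transcripts differ with probability $d$. Condition on all coins other than $c$ and on both transcripts before the challenge. Let $\phi$ be the resulting joint state and $\phi_1$ its first marginal.

With ancillas included, the two devices answer $c$ by efficient projective measurements $\{\Pi^c_a\}$ and $\{\Gamma^c_a\}$. Let $d_c$ be the probability that these answers differ. The isometries $\sum_a\Pi^c_a\otimes|a\rangle$ and $\sum_a\Gamma^c_a\otimes|a\rangle$ map a purification of $\phi$ to vectors with inner product $1-d_c$. The marginals of these vectors on the first device are $\sum_a\Pi^c_a\phi_1\Pi^c_a$ and $\phi_1$. These two states are therefore $\sqrt{2d_c}$-close.

Now let the first device perform all $C$ measurements in order and record the answers. By the triangle inequality and contractivity, its state before each measurement is $\sum_c\sqrt{2d_c}$-close to $\phi_1$. The average of $d_c$, over $c$ and the conditioning, is at most $d$. Concavity of the square root gives
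$$s_0\ge\omega-C\sqrt{2d}.$$
Definition 6 follows with $s=s_0+g_0/2$ and $g=g_0^2/(8C^2)$. ∎

**Corollary 8.** *If LWE, with the parameters of [BCM+21], is hard for polynomial-size quantum circuits with quantum advice, then a twin test exists.*

*Proof.* In the basic test of [BCM+21], the verifier sends a key, receives an image, and asks for either a preimage or a valid equation. The honest device passes with probability $1-\mathrm{negl}(\lambda)$. By the adaptive hardcore bit property, no efficient device produces valid answers to both challenges with probability above $1/2+\mathrm{negl}(\lambda)$. (See [MAF23] for the formulation with advice.) A pair of answers fixed in advance therefore passes with probability at most $3/4+\mathrm{negl}(\lambda)$. Apply Lemma 7 with $C=2$, $s_0=4/5$ and $g_0=1/10$. ∎

## 3. Randomness amplification

Fix a twin test with parameters $s$ and $g$. We first analyze a one-bit protocol and then put the source in a convenient form. After that we define the full protocol, bound its entropy and extract the output.

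### 3.1 Single-run security

> **Protocol 1: One-bit protocol**
>
> **Arguments:** an integer $L\ge1$ and coins $u=(u',v)\in\{0,1\}^r$.
>
> **Process:**
> 1. Using the coins $u'$, run $\nu=\lceil16L/g^2\rceil$ copies of the twin test in sequence. Let $\tau$ be the whole transcript. The string $v$ has the same length as $\tau$.
> 2. Abort if fewer than $(s+g/2)\nu$ copies accept.
>
> **Output:** $v\cdot\tau \bmod 2$.

The number of coins satisfies $r\le L\,p(\lambda)$ for a fixed polynomial $p$. The honest device starts each copy afresh.

**Lemma 9.** *With uniform coins, Protocol 1 aborts on the honest device with probability at most $2^{-L}$. In a twin experiment for Protocol 1, the probability of equal transcripts and no abort is at most $2^{-2L}$.*

*Proof.* The first claim is Hoeffding's inequality.

For the second, let $W_i$ indicate that the first device is accepted in copy $i$, and set
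$$Y_i=e^{\frac g2(W_i-s-g/2)}\cdot\mathbf 1[\text{the transcripts of copy }i\text{ agree}].$$
Conditioned on the earlier coins and transcripts, copy $i$ is a twin experiment with fresh coins. One of the two alternatives in Definition 6 therefore holds.

- If the conditional acceptance probability is at most $s$, Hoeffding's lemma bounds the conditional mean of $Y_i$ by $e^{-g^2/4+g^2/32}$.
- If the transcripts differ with conditional probability at least $g$, that mean is at most $e^{g/2}(1-g)\le e^{-g/2}$.

Both bounds are at most $e^{-g^2/8}$. On the event in question $\prod_iY_i\ge1$, so its probability is at most $e^{-\nu g^2/8}\le2^{-2L}$. ∎

For fixed $u'$, the interaction defines a POVM $\{M_{u',\tau}\}_\tau$ on the device's initial register. For a positive operator $\rho$, define
$$A_u=\sum_{\tau\text{ accepted under }u'}(-1)^{v\cdot\tau}M_{u',\tau},$$
$$b_u(\rho)=\|\sqrt\rho A_u\sqrt\rho\|_1,\qquad Q_u(\rho)=\mathrm{Tr}(\sqrt\rho A_u\sqrt\rho A_u).$$

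Let $\rho_{PB}$ extend $\rho$, and let $\rho_B^0$ and $\rho_B^1$ be the sub-normalized states of $B$ on outputs 0 and 1. Then
$$\|\rho^0_B-\rho^1_B\|_1=\|\mathrm{Tr}_P(A_u\rho_{PB})\|_1\le b_u(\rho).\tag{1}$$
Equality holds for the purification $|\sqrt\rho\rangle$, and hence for every purification. The general case follows by contractivity.

**Lemma 10 (Security lifting).** *For every efficient device and every state $\rho$,*
$$b_u(\rho)\le\sqrt{Q_u(\rho)}\qquad\text{and}\qquad\mathbb E_uQ_u(\rho)\le2^{-2L},$$
*where $u$ is uniform in the expectation. In particular, $\mathbb E_ub_u(\rho)\le2^{-L}$.*

*Proof.* Hölder's inequality gives
$$b_u(\rho)\le\|\rho^{1/4}\|_4^2\,\|\rho^{1/4}A_u\rho^{1/4}\|_2=\sqrt{Q_u(\rho)}.$$

Build a second device by conjugating every gate of the first. It is efficient, and its POVM elements are $\overline{M_{u',\tau}}=M_{u',\tau}^{\mathsf T}$. Start the two devices in $|\sqrt\rho\rangle$. They produce transcripts $\tau,\tau'$ with probability
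$$\mathrm{Tr}(\sqrt\rho\,M_{u',\tau}\sqrt\rho\,M_{u',\tau'}).\tag{2}$$
Expand $Q_u(\rho)$ as a sum over accepted $\tau$ and $\tau'$. Averaging over $v$ removes the terms with $\tau\ne\tau'$. Thus $\mathbb E_uQ_u(\rho)$ is the probability bounded in Lemma 9. ∎

**Lemma 11 (Imperfect coins).** *Let $\rho_{UP}=\sum_u|u\rangle\langle u|\otimes\rho^u$ satisfy $H(U|P)\ge r-\eta$. Then, for every efficient device,*
$$\sum_ub_u(\rho^u)\le2^{-L}+2\sqrt\eta.$$

*Proof.* The relative entropy of $\rho_{UP}$ with respect to $\pi_U\otimes\rho_P$ is at most $\eta$. Their squared fidelity is therefore at least $2^{-\eta}\ge1-\eta$.

Apply Uhlmann's theorem separately for each $u$. This gives purifications $\psi_u$ of $\rho^u$ and $\phi_u$ of $2^{-r}\rho_P$ such that $\sum_u|u\rangle|\psi_u\rangle$ and $\sum_u|u\rangle|\phi_u\rangle$ have squared overlap at least $1-\eta$. Measuring $u$ yields
$$\sum_u\big\||\psi_u\rangle\langle\psi_u|-|\phi_u\rangle\langle\phi_u|\big\|_1\le2\sqrt\eta.$$
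Since $\|A_u\|\le1$, the equality case of (1) gives $\sum_ub_u(\rho^u)\le\mathbb E_ub_u(\rho_P)+2\sqrt\eta$. Now use Lemma 10. ∎

### 3.2 Reduction to weak measurements

**Definition 12.** A *$\delta$-process* starts from an arbitrary state on $PS$. It produces each $n$-bit block by applying a quantum instrument to $S$. The instrument may depend on the earlier blocks, and all its POVM elements are at most $2^{-\delta n}I$.

The bound is a property of the instruments, so it holds for every input state. This is the form that Lemma 5 needs. Composing instruments shows that any $a$ consecutive bits, taken in whole blocks, have POVM elements at most $2^{-\delta a}I$. These bits therefore have min-entropy at least $\delta a$ given $P$ and the earlier bits.

**Lemma 13.** *Let $\delta=k/(4n)$. For a block source $\rho_{XP}$, put*
$$\rho_{XPS}=\sum_x|x\rangle\langle x|\otimes|\sqrt{\rho^x}\rangle\langle\sqrt{\rho^x}|.$$
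*For a worst-case $(n,k)$ source, $\rho_{XPS}$ is the output of a $\delta$-process. For an average-case $(n,k)$ source with $k\ge4$, it is $3T2^{-k/4}$-close to the output of a $\delta$-process.*

*Proof.* Inverses are taken on supports. The proof has three steps.

1. *Truncation.* We find a number $\alpha$ and operators $G_w$, with range in the support of $\rho^w$, such that
$$G_w\rho^{wx}G_w^\dagger\le\alpha\rho^w,\qquad G_w\rho^wG_w^\dagger\le\rho^w.\tag{3}$$
In the worst case, take $\alpha=2^{-k}$ and let $G_w$ be the projector onto the support of $\rho^w$.

   In the average case, the min-entropy condition gives operators $\sigma^w$ with $\sigma^w\ge\rho^{wx}$ for all $x$. They satisfy $\sum_w\mathrm{Tr}\,\sigma^w\le2^{-k}$, where the sum is over prefixes of one length. Take $\alpha=2^{-k/2}$ and, following Datta and Renner [DR09], set
$$G_w=(\rho^w)^{1/2}(\rho^w+\sigma^w/\alpha)^{-1/2}.$$
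Then $G_w(\rho^w+\sigma^w/\alpha)G_w^\dagger=\rho^w$, which gives (3). Also $\|G_w\|\le1$. Dropping the index $w$ and writing $G'=(G+G^\dagger)/2\le I$, we obtain
$$\mathrm{Tr}[(I-G)^\dagger(I-G)\rho]\le2\,\mathrm{Tr}[(I-G')(\rho+\sigma/\alpha)]\le2\,\mathrm{Tr}\,\sigma/\alpha.\tag{4}$$
The last step uses $\mathrm{Tr}[\rho^{1/2}(\rho+\sigma/\alpha)^{1/2}]\ge\mathrm{Tr}\rho$.

2. *The instruments.* Let $C_{wx}=(\rho^w)^{-1/2}G_w\sqrt{\rho^{wx}}$. By (3), $C_{wx}C_{wx}^\dagger\le\alpha I$, and $\Lambda_w=I-\sum_xC_{wx}C_{wx}^\dagger$ is positive.

   After the prefix $w$, give outcome $x$ the two Kraus operators $C_{wx}^{\mathsf T}$ and $2^{-n/2}\sqrt{\Lambda_w}^{\,\mathsf T}$. Its POVM element is the transpose of $C_{wx}C_{wx}^\dagger+2^{-n}\Lambda_w$. In the worst case $\Lambda_w$ projects onto the kernel of $\rho^w$, so this element has norm at most $2^{-k}$. In the average case its norm is at most $2^{1-k/2}\le2^{-k/4}$. Starting from $|\sqrt{\rho_P}\rangle$, we obtain a $\delta$-process in both cases.

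3. *The error.* Let $\Psi_i=\sum_w|w\rangle|\sqrt{\rho^w}\rangle$, summed over prefixes of $i$ blocks. Let $V_i$ be the contraction that performs step $i$ coherently using only the first Kraus operators. It maps $|w\rangle|\sqrt{\rho^w}\rangle$ to $\sum_x|wx\rangle|G_w\sqrt{\rho^{wx}}\rangle$.

   In the worst case $V_i\Psi_{i-1}=\Psi_i$, and the claim follows. In the average case, (4) gives $\|V_i\Psi_{i-1}-\Psi_i\|^2\le2\cdot2^{-k/2}$. Hence $\Phi=V_T\cdots V_1\Psi_0$ satisfies $\|\Phi-\Psi_T\|\le e$, where $e=\sqrt2\,T2^{-k/4}$.

   The output of the process is $|\Phi\rangle\langle\Phi|$ with $X$ measured, plus a positive operator of trace $1-\|\Phi\|^2\le2e$. The state $\rho_{XPS}$ is $|\Psi_T\rangle\langle\Psi_T|$ with $X$ measured. The two are therefore $2e$-close. ∎

The actual state $\rho_{XPE}$ is obtained from $\rho_{XPS}$ by a channel from $S$ to $E$ controlled on $X$. This channel commutes with the protocol. It therefore suffices to prove soundness against an adversary who holds $X$ and $S$.

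### 3.3 Single-segment entropy

Let $r$ be the number of coins used by Protocol 1 with error parameter $\lambda$. Set
$$\delta=\frac k{4n},\qquad\gamma=\frac{\delta^2}{256}.$$
Then $2\gamma\le\delta/8$ and $h(\gamma)\le2\sqrt\gamma=\delta/8$.

Choose a polynomially bounded multiple $\ell$ of $nr$, and a polynomially bounded multiple $t$ of $n$, such that
$$\ell\ge\max\Big\{\lambda,\ \frac{96r}{\gamma^2}\Big\},\qquad t\ge\max\Big\{\frac{64c_0^2(L+3)}{\delta^2},\ \frac{2L}{\gamma^2},\ \frac{2(m+2L)}\delta\Big\}.$$
In particular $\ell\ge\delta^{-2}$. Put $D=2^{d(\ell)}$, $J=D\ell^2/r$ and $M=tJ$. All these numbers are polynomial in $\lambda$.

> **Protocol 2: Amplification protocol**
>
> **Arguments:** the source, divided into $t$ segments followed by an $M$-bit string $Z$.
>
> **Process:**
> 1. For each segment, perform Steps 2–5.
> 2. Parse the segment as $V_1,\dots,V_D,Y$, in this order. Each $V_i$ has $\ell^8$ bits and $Y$ has $\ell$ bits.
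> 3. For each seed $i\in[D]$, let $W_i$ be the first $d(\ell^8)$ bits of $\mathrm{Ext}_\ell(Y,i)$. Let $R_i=\mathrm{Ext}_{\ell^8}(V_i,W_i)$, which has $\ell^2$ bits.
> 4. Cut $R_1\dots R_D$ into strings $U_1,\dots,U_J$ of $r$ bits.
> 5. For each $j$ in turn, run Protocol 1 with error parameter $\lambda$ and coins $U_j$. Record its output, or record 0 if that run aborts.
> 6. Abort if more than $\gamma M$ of the $M$ runs aborted. Otherwise let $K\in\{0,1\}^M$ be the recorded string.
>
> **Output:** the first $m$ bits of the product $KZ$ in $\mathbb F_{2^M}$.

**Lemma 14 (Condenser).** *Let a segment be produced by a $\delta$-process from any state on $PS$. Put $\eta_j=r-H(U_j|U_{<j}P)$. Then*
$$\frac1J\sum_j\sqrt{\eta_j}\le\frac\gamma4.$$

*Proof.* Let $\epsilon_i$ be the distance of $W_i$ from being uniform and independent of $V_1\dots V_DP$. We have $H_{\min}(Y|V_1\dots V_DP)\ge\delta\ell\ge\sqrt\ell$. By Lemma 4, the average of the $\epsilon_i$ is at most $1/\ell$.

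We also have $H_{\min}(V_i|V_{<i}P)\ge\delta\ell^8\ge\ell^4$. Replace $W_i$ by an independent uniform seed and apply Lemma 4 again. This shows that $R_i$ is $(\epsilon_i+\ell^{-8})$-close to uniform and independent of $V_{<i}P$.

The strings $R_{<i}$ are functions of $V_{<i}$ and $Y$, and $Y$ is a classical string of $\ell$ bits. Hence
$$\begin{aligned}H(R_i|R_{<i}P)&\ge H(R_i|V_{<i}YP)\\&\ge H(R_i|V_{<i}P)-\ell\\&\ge\ell^2-2(\epsilon_i+\ell^{-8})\ell^2-2-\ell,\end{aligned}$$
where the last line uses continuity of the conditional entropy. Summing over $i$ gives
$$\sum_j\eta_j=D\ell^2-H(R_1\dots R_D|P)\le6D\ell.$$
The average of the $\eta_j$ is thus at most $6r/\ell\le\gamma^2/16$. Concavity of the square root finishes the proof. ∎

For the analysis, define $\tilde K$ from $K$ by replacing the bit of each aborted run with an independent fair bit. Let $A_i$ be the part of $\tilde K$ from segment $i$. Let $E_i$ consist of $S$ and all source bits in the first $i$ segments, and let $P_i$ be the device's memory after segment $i$.

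Operations on $S$ commute with operations on the device. We may therefore produce each segment just before it is used. Let
$$\mathcal M_i:P_{i-1}E_{i-1}\to A_iP_iE_i$$
be the channel that reads the earlier source bits in the computational basis, produces segment $i$, and performs its $J$ runs.

**Lemma 15.** *For an efficient device, these channels satisfy the hypotheses of Lemma 5 with $h_0=(1-2\gamma)J$.*

*Proof.* Tracing out $A_iP_i$ leaves only the action of the source on $E_{i-1}$. This is the first hypothesis.

For the second, fix any input state and write $P$ for $P_{i-1}$. Let $P^{(j)}$ be the device's memory just before run $j$. It is obtained from $U_{<j}P$ by a channel, so
$$H(U_j|P^{(j)})\ge r-\eta_j.$$

Write $A_i=\tilde K_1\dots\tilde K_J$ and $B_j=\tilde K_{<j}E_i\tilde E$. An aborted run contributes equally to $\tilde K_j=0$ and $\tilde K_j=1$. By (1) and Lemma 11, the sub-normalized states of $B_j$ for these two values differ in trace norm by at most
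$$\beta_j=2^{-\lambda}+2\sqrt{\eta_j}.$$
Thus $\tilde K_j$ can be guessed from $B_j$ with probability at most $(1+\beta_j)/2$, and
$$H(\tilde K_j|B_j)\ge H_{\min}(\tilde K_j|B_j)\ge1-\log(1+\beta_j)\ge1-2\beta_j.$$

Later runs do not change the marginal on $\tilde K_jB_j$. The chain rule, Lemma 14 and the bound $2^{-\lambda}\le\gamma/4$ now give $H(A_i|E_i\tilde E)\ge(1-2\gamma)J$. ∎

### 3.4 Entropy accumulation

Write $B=E_t$. Let $\rho^{\rm acc}_{KB}$ be the accepting part of the state before $Z$ is produced.

**Lemma 16.** *Let $\epsilon=2^{-L-2}$. The state $\rho^{\rm acc}_{KB}$ is $\epsilon$-close to a sub-normalized state $\sum_y|y\rangle\langle y|\otimes\hat\rho_y$ for which there is a state $\sigma$ with*
$$\hat\rho_y\le2^{-(1-3\delta/8)M}\sigma\quad\text{for all }y.$$

*Proof.* By Lemmas 5 and 15 and the choice of $t$,
$$H^\epsilon_{\min}(\tilde K|B)\ge(1-2\gamma)M-c_0J\sqrt{t(L+3)}\ge(1-\delta/4)M.$$
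So some state within purified distance $\epsilon$ of $\rho_{\tilde KB}$ is at most $2^{-(1-\delta/4)M}I\otimes\sigma$.

Extend this state to $K$ and the abort flag at the same purified distance from the real state. Measure $\tilde K$, $K$ and the flag. Keep only the part in which the protocol accepts and $K$ differs from $\tilde K$ in at most $\gamma M$ positions, and then trace out $\tilde K$. Applied to the real state, these operations give exactly $\rho^{\rm acc}_{KB}$. They do not increase the distance.

Each value of $K$ is compatible with at most $2^{h(\gamma)M}\le2^{\delta M/8}$ values of $\tilde K$. Summing the operator bound over those values proves the claim. ∎

### 3.5 Extraction

The string $Z$ is measured from a register that is correlated with $K$. This is the setting of extraction from causally independent processes studied in [SFR25], with an extractor of the type in [DEOR04]. We prove the version we need.

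**Lemma 17.** *Let $\hat\rho_y$, for $y\in\mathbb F_{2^M}$, be positive operators of total trace at most 1, with $\hat\rho_y\le2^{-k_1}\sigma$ for a state $\sigma$. Let $\{\mathcal N_z\}_{z\in\mathbb F_{2^M}}$ be an instrument with POVM elements $N_z\le2^{-k_2}I$. Let $f(y,z)$ be the first $m$ bits of $yz$, and put*
$$\Theta_{z,o}=\sum_y\big(\mathbf 1[f(y,z)=o]-2^{-m}\big)\hat\rho_y.$$
*Then $\sum_{z,o}\|\mathcal N_z(\Theta_{z,o})\|_1\le2^{(M+m-k_1-k_2)/2}$.*

*Proof.* Let a prime denote conjugation by $\sigma^{-1/4}$. The map $\mathcal N_z$ is conjugation by $\sqrt{N_z}$ followed by a channel. Hölder's inequality gives
$$\|\mathcal N_z(\Theta_{z,o})\|_1\le\|\sqrt{N_z}\,\sigma^{1/4}\|_4^2\,\|\Theta'_{z,o}\|_2.$$

For the first factor,
$$\sum_{z,o}\|\sqrt{N_z}\,\sigma^{1/4}\|_4^4=2^m\sum_z\mathrm{Tr}(N_z\sqrt\sigma N_z\sqrt\sigma)\le2^{m-k_2}.$$

If $y_1\ne y_2$, then $f(y_1,z)=f(y_2,z)$ for exactly a $2^{-m}$ fraction of all $z$. The cross terms in the second factor therefore cancel:
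$$\sum_{z,o}\|\Theta'_{z,o}\|_2^2=2^M(1-2^{-m})\sum_y\mathrm{Tr}\big[(\hat\rho_y')^2\big]\le2^{M-k_1}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 1.* First let the source be a $\delta$-process.

*Soundness.* The instrument that produces $Z$ from $B$ has POVM elements at most $2^{-\delta M}I$. Apply Lemma 17 to the state of Lemma 16. The soundness error against all source bits and $S$ is at most
$$2\epsilon+\tfrac12\,2^{(m-5\delta M/8)/2}\le2^{-L},$$
because $\delta M\ge2(m+2L)$.

*Completeness.* Condition on the source bits and verdicts of the earlier segments, and apply Lemma 14 with $P$ trivial. By Pinsker's inequality, $U_j$ is $\sqrt{\eta_j}$-close to uniform. By Lemma 9, the expected fraction of aborted runs in the next segment is at most $2^{-\lambda}+\gamma/4\le\gamma/2$. The Azuma–Hoeffding inequality bounds the abort probability by $e^{-t\gamma^2/2}\le2^{-L}$.

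*General sources.* Lemma 13 and the observation after it give item 1. Replacing the input state by an $e$-close state changes the completeness error by at most $e$ and the soundness error by at most $2e$. This gives item 2.

*Converse.* Run the given protocol on uniform coins, which form a worst-case block source. Consider a twin experiment in which the first device is accepted with probability $\omega$. An adversary who holds the second device and $X$ can run the second interaction. She obtains the correct output whenever the first device is accepted and the transcripts agree.

Soundness bounds the probability of this event by $\omega/2+2^{-\lambda}$. The transcripts therefore differ with probability at least $\omega/2-2^{-\lambda}$. Definition 6 holds with $s=2/3$ and $g=1/4$. ∎

## 4. Sources without block structure

### 4.1 Achievable entropies

Missing entropy multiplies the expectation of a non-negative quantity by a bounded factor. This principle is used systematically in [DY13]. It applies here because $b_u$ is monotone. Indeed, if $\rho\le\sigma$, then $\sqrt\rho=C\sqrt\sigma$ for a contraction $C$, and so $b_u(\rho)\le b_u(\sigma)$.

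*Proof of Theorem 2.* If $H_{\min}(X|P)\ge N-\Delta$, then $\rho^x\le2^{\Delta-N}\sigma$ for some state $\sigma$. Run Protocol 1 with coins $u(x)$, for a function $u$ chosen below. By (1) and monotonicity, its soundness error is at most
$$\tfrac12\sum_xb_{u(x)}(\rho^x)\le2^{\Delta-1}\,\mathbb E_xb_{u(x)}(\sigma),\tag{5}$$
where $x$ is uniform on the right. Its completeness error is at most $2^\Delta$ times the error for uniform $x$.

For item 1, take $\Delta=N^{1-c}$ and $L=\lceil2\Delta\rceil$. Let $\lambda$ be a small enough power of $N$ that $r\le Lp(\lambda)\le N$, and let $u(x)$ be the first $r$ bits of $x$. Lemmas 9 and 10 bound both errors by $2^{\Delta-L}\le2^{-\Delta}$.

For item 2, take $\lambda=L=N$ and $\Delta=cN/4$, and let $u$ be the generator. Assign the values $+1,-1,0$ to output 0, output 1 and abort. By (2), $Q_u(\sigma)$ is the expected product of the values obtained from the device and its conjugate. This experiment is efficient given the advice $|\sqrt\sigma\rangle$. Accepting with probability $(1+\text{product})/2$ turns it into a distinguisher, so
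$$\mathbb E_xQ_{u(x)}(\sigma)\le2^{-2N}+2\cdot2^{-cN}\le3\cdot2^{-cN}.$$
By Lemma 10 and concavity, (5) is at most $2^{-cN/4}$.

The honest execution is efficient as well. The completeness error is therefore at most $2^{cN/4}(2^{-N}+2^{-cN})\le2^{-cN/4}$. ∎

### 4.2 A barrier for black-box reductions

Split the verifier's messages into single bits, each followed by a possibly empty reply. Pad them so that there are exactly $B$. A deterministic device is then a function $F$ that maps each prefix $v\in\{0,1\}^{\le B}$ of the verifier's bits to the next reply.

A *game* is played against a challenger that has no access to the attack. The challenger need not be efficient.

A *black-box reduction of size $q$* is a quantum circuit $R$ of size at most $q$ that plays the game and may query $F$ in superposition. It takes an advice string $a\in\{0,1\}^q$. It may also hold a fixed quantum advice state that does not depend on the attack, in which case the circuit in Theorem 3 holds the same state. The hypothesis of Theorem 3 is that for every $\Delta$-attack there is an $a$ for which $R^F(a)$ wins with probability at least $w$. Samples from the attack's source can be included in $a$.

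This class covers our own argument. Consider an $N^{1-c}$-attack on the protocol of Theorem 2(1), built from Corollary 8. Two copies of $F$ never disagree. The proof of Lemma 9 then gives a history after which $F$ passes one test with probability above $s$. With that history as advice, querying $F$ on both challenges breaks the adaptive hardcore bit property.

To prove the barrier, we construct an attack that the reduction could simulate for itself. Wichs used simulatable attacks to prove barriers for other primitives with weak sources [Wic13]. Here the verifier is arbitrary and interactive, and the reduction is quantum and non-uniform. We need a standard type of search bound, which we prove with the recording method of [Zha19, HM23].

**Lemma 18.** *Let the bits of an oracle be independent, each equal to 1 with probability $p$. An algorithm with $Q$ quantum queries outputs $\kappa$ distinct positions that all hold 1 with probability at most $((2Q+1)^2p)^\kappa$.*

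*Proof.* Purify each oracle bit as $e_0=\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$, and let $e_1$ be an orthogonal unit vector. After $i$ queries, let $a_{i,j}$ be the norm of the component with at least $j$ positions in state $e_1$.

A query acts on one position, and its part mapping $e_0$ to $e_1$ has norm at most $2\sqrt p$. Thus $a_{i+1,j}\le a_{i,j}+2\sqrt p\,a_{i,j-1}$. It follows that $a_{Q,j}\le(2Q\sqrt p)^j$.

Split the final state according to the set $I\subseteq[\kappa]$ of output positions that are in state $e_1$. The component for $I$ has norm at most $(2Q\sqrt p)^{|I|}$. Projecting all output positions onto $|1\rangle$ multiplies its norm by at most $(\sqrt p)^{\kappa-|I|}$. Summing over $I$ bounds the success amplitude by $((2Q+1)\sqrt p)^\kappa$. ∎

*Proof of Theorem 3.* Pad $R$ so that it makes exactly $q$ queries. Set
$$\beta=\Big(\frac\zeta{2q}\Big)^2,\qquad\kappa=q+N+2,\qquad Q=\Big\lceil\frac{4\kappa}\beta\Big\rceil(2Nq+1),$$
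$$p=\frac1{2(2Q+1)^2},\qquad\Lambda=\Big\lceil\frac{2N}\Delta\log\frac1p\Big\rceil.$$
The proof has five steps.

1. *A deterministic device.* Take a device that is accepted with probability at least $1/2$. For each prefix $v$, in order of length, draw a reply from that device's conditional distribution given $v$ and the replies already drawn along $v$. The resulting random function has the same acceptance probability.

   Some fixed function $F^*$ is therefore accepted on at least half of all inputs. On a set $\mathcal X_0$ of at least $2^{N-2}$ inputs, it is accepted with the same output bit.

2. *Checkpoints.* Let $\mu(v)$ be the number of $x\in\mathcal X_0$ for which the verifier's bits against $F^*$ begin with $v$. The prefixes with $\mu(v)>0$ form a tree.

   Call the root a checkpoint. Going down the tree, call $v$ a checkpoint if $\mu(v)\le2^{-\Lambda}\mu(c)$, where $c$ is the last checkpoint strictly above $v$. The *cell* of a checkpoint $c$ consists of the nodes whose last checkpoint, at or above them, is $c$.

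   A path contains at most $N/\Lambda$ checkpoints besides the root. Every node $v$ in the cell of $c$ has $\mu(v)>2^{-\Lambda}\mu(c)$. A cell therefore has at most $2^\Lambda$ nodes at each depth, and at most $(B+1)2^\Lambda$ nodes in all.

3. *A random attack.* Open each non-root checkpoint independently with probability $p$. Call a node *alive* if all non-root checkpoints at or above it are open. Let $F$ equal $F^*$ on alive nodes and the all-zero reply on every other prefix. Let $\mathcal X\subseteq\mathcal X_0$ consist of the inputs whose whole path is alive. On these inputs, $F$ and $F^*$ behave identically.

   The fraction $|\mathcal X|/|\mathcal X_0|$ lies in $[0,1]$ and has mean at least $p^{N/\Lambda}\ge2^{-\Delta/2}$. It is therefore at least $2^{-\Delta/2-1}$ with probability at least $2^{-\Delta/2-1}\ge2^{-N}$. In that case $|\mathcal X|\ge2^{N-3-\Delta/2}\ge2^{N-\Delta}$, so $(F,\mathcal X)$ is a $\Delta$-attack.

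4. *The reduction uses few cells.* Fix the pattern of open checkpoints and an advice string $a$. Run the game with $R^F(a)$, stop at a uniformly random query, and measure its input. For an alive non-root checkpoint $c$, let $\theta(c)$ be the probability that the result lies in the cell of $c$.

   Call $c$ *heavy* if $\theta(c)\ge\beta/(2\kappa)$, and *light* otherwise. Call the pattern *bad for $a$* if the light checkpoints have total weight greater than $\beta$.

   Suppose that the pattern is bad for $a$, and repeat the experiment independently. Until $\kappa$ distinct light checkpoints have appeared, each trial finds a new one with probability at least $\beta/2$. By Markov's inequality, $\lceil4\kappa/\beta\rceil$ trials find $\kappa$ of them with probability at least $1/2$.

   Regard this procedure as an algorithm that knows $a$, $F^*$ and the tree, simulates the challenger, and queries the pattern. One query to $F$ costs at most $2N$ queries to the pattern. One further query per trial checks whether the checkpoint found is open. So with at most $Q$ queries, the algorithm outputs $\kappa$ distinct open checkpoints with probability at least $\frac12\Pr[\text{bad for }a]$.

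   Lemma 18 gives $\Pr[\text{bad for }a]\le2^{1-\kappa}$. The probability that the pattern is bad for some $a$ is at most $2^{q+1-\kappa}=2^{-N-1}$. By Step 3, some pattern yields a $\Delta$-attack and is bad for no advice string. Fix this pattern, and fix $a$ such that $R^F(a)$ wins with probability at least $w$.

5. *Removing the oracle.* Let $F'$ agree with $F$ on the cells of the root and of the heavy checkpoints, and be zero elsewhere. Then $F$ and $F'$ differ only on light cells, whose average query weight is at most $\beta$. By the hybrid argument of [BBBV97], replacing $F$ by $F'$ changes the winning probability by at most $2q\sqrt\beta=\zeta$.

   There are at most $2\kappa/\beta$ heavy checkpoints. So $F'$ is a table with at most $(2\kappa/\beta+1)(B+1)2^\Lambda$ entries, each of $O(B)$ bits. Since $2^\Lambda=(qN/\zeta)^{O(N/\Delta)}$, building the table and $a$ into $R$ gives a circuit of the stated size. ∎

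## 5. Conclusion and outlook

The assumption that certifies randomness from perfect coins also amplifies block sources of any inverse-polynomial entropy rate, with one device and everlasting security. What matters is the structure of the source. An SV source of tiny rate suffices, whereas general sources of rate $0.99$ are out of reach of the reductions covered by Theorem 3.

The proof of Theorem 1 uses cryptography only through Definition 6, so it applies to every test covered by Lemma 7. Its security argument does not need the verdicts to be efficiently computable, and they can all be computed after the interaction. It therefore also applies to twin tests with inefficient verification, at the cost of inefficient post-processing.

Several questions remain open.

1. The polynomials in Protocol 2 are large, and the output is much shorter than the source. Can the number of source bits per cryptographic test be made practical?
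2. Our verifier must hide the source from the device, apart from the messages it sends. Can a single device amplify a source that it sees as the bits are produced?
3. We assume hardness against quantum advice, as [MAF23] does. Can this be weakened when the source and the device are efficiently prepared?
4. Theorem 3 does not cover quantum advice that depends on the attack, or non-black-box reductions. Could either handle general min-entropy sources of constant rate under polynomial hardness?

## References

- [BBBV97] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.
- [BCM+21] Z. Brakerski, P. Christiano, U. Mahadev, U. Vazirani, T. Vidick. A cryptographic test of quantumness and certifiable randomness from a single quantum device. *J. ACM* 68, 2021.
- [BGKM+23] Z. Brakerski, A. Gheorghiu, G. Kahanamoku-Meyer, E. Porat, T. Vidick. Simple tests of quantumness also certify qubits. CRYPTO 2023.
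- [BK02] H. Barnum, E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. *J. Math. Phys.* 43, 2002.
- [BRG+16] F. Brandão et al. Realistic noise-tolerant randomness amplification using finite number of devices. *Nat. Commun.* 7, 2016.
- [CG88] B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17, 1988.
- [CKM+26] A. Coladangelo, D. Khurana, S. Mutreja, B. Roberts, J. Slote, A. Tal. Unconditional certified randomness without structure. arXiv:2608.31112.
- [CR12] R. Colbeck, R. Renner. Free randomness can be amplified. *Nat. Phys.* 8, 2012.
- [CSW14] K.-M. Chung, Y. Shi, X. Wu. Physical randomness extractors. arXiv:1402.4797.
- [DEOR04] Y. Dodis, A. Elbaz, R. Oliveira, R. Raz. Improved randomness extraction from two independent sources. RANDOM 2004.
- [DMOZ23] D. Doron, D. Moshkovitz, J. Oh, D. Zuckerman. Almost Chor–Goldreich sources and adversarial random walks. STOC 2023.
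- [DPVR12] A. De, C. Portmann, T. Vidick, R. Renner. Trevisan's extractor in the presence of quantum side information. *SIAM J. Comput.* 41, 2012.
- [DR09] N. Datta, R. Renner. Smooth entropies and the quantum information spectrum. *IEEE Trans. Inf. Theory* 55, 2009.
- [DY13] Y. Dodis, Y. Yu. Overcoming weak expectations. TCC 2013.
- [GLZ24] J. Goodman, X. Li, D. Zuckerman. Improved condensers for Chor–Goldreich sources. arXiv:2410.08142.
- [GP19] D. Gavinsky, P. Pudlák. Santha–Vazirani sources, deterministic condensers and very strong extractors. arXiv:1907.04640.
- [HM23] Y. Hamoudi, F. Magniez. Quantum time–space tradeoff for finding multiple collision pairs. *ACM Trans. Comput. Theory* 15, 2023.
- [JMR26] S. Jain, S. Mutreja, B. Roberts. Certified randomness with optimal rate. arXiv:2609.38945.
- [JMS20] R. Jain, C. Miller, Y. Shi. Parallel device-independent quantum key distribution. *IEEE Trans. Inf. Theory* 66, 2020.
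- [KAF20] M. Kessler, R. Arnon-Friedman. Device-independent randomness amplification and privatization. *IEEE J. Sel. Areas Inf. Theory* 1, 2020.
- [LND+25] M. Liu, P. Niroula, M. DeCross et al. Certified randomness amplification by dynamically probing remote random quantum states. arXiv:2511.03686.
- [MA26] I. Merkulov, R. Arnon. Randomness certification from statistically hiding commitments. arXiv:2610.25518.
- [MAF23] I. Merkulov, R. Arnon-Friedman. Entropy accumulation under post-quantum cryptographic assumptions. arXiv:2307.00559.
- [MAv26] I. Merkulov, N. Avidan. Cryptographic characterization of randomness certification. arXiv:2612.17642.
- [MDCAF21] T. Metger, Y. Dulek, A. Coladangelo, R. Arnon-Friedman. Device-independent quantum key distribution from computational assumptions. *New J. Phys.* 23, 2021.
- [MFSR22] T. Metger, O. Fawzi, D. Sutter, R. Renner. Generalised entropy accumulation. FOCS 2022.
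- [MVV22] U. Mahadev, U. Vazirani, T. Vidick. Efficient certifiable randomness from a single quantum device. arXiv:2204.11353.
- [Ram23] R. Ramanathan. Finite device-independent extraction of a block min-entropy source against quantum adversaries. arXiv:2304.09643.
- [SFR25] M. Sandfuchs, C. Ferradini, R. Renner. Randomness from causally independent processes. arXiv:2510.05203.
- [SV86] M. Santha, U. Vazirani. Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.* 33, 1986.
- [Tom16] M. Tomamichel. *Quantum Information Processing with Finite Resources.* Springer, 2016.
- [Wic13] D. Wichs. Barriers in cryptography with weak, correlated and leaky sources. ITCS 2013.
- [Win16] A. Winter. Tight uniform continuity bounds for quantum entropies. *Commun. Math. Phys.* 347, 2016.
- [YZ22] T. Yamakawa, M. Zhandry. Verifiable quantum advantage without structure. FOCS 2022.
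- [Zha19] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
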